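# Uniform Gauge Maps: Constant-Jacobian Ball Homeomorphisms with Polynomial Lipschitz Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Hom-PGD$^+$ learns a homeomorphism from the unit ball onto a constraint set by rewarding the mean log-determinant of its Jacobian and penalizing its Lipschitz constant. The reward is maximal exactly for homeomorphisms with constant Jacobian determinant. In this paper, we ask how small the Lipschitz constant of such a map can be in dimension $n$. For convex bodies of bounded aspect ratio, the worst-case answer is $\Theta(\sqrt n)$ times the diameter. For arbitrary convex bodies it is at most $\mathcal O(n^{5/2})$ times the diameter, and $\mathcal O(n\log n)$ times the diameter under central symmetry. The inverse map also obeys polynomial bounds. For star-shaped sets arbitrarily close to a ball, the answer can be exponential. Our construction averages the velocity of the heat flow along rays, and rests on a new inequality showing that this average retains a monotonicity property. The same inequality gives a Caffarelli-type theorem on the sphere with the optimal constant: if an even potential has Hessian between $\alpha I$ and $\beta I$, the direction of a sample from its Gibbs measure is a $\sqrt{\beta/\alpha}$-Lipschitz image of a uniform direction.

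## 1 Introduction

We study parameterizations of a constraint set $\mathcal K\subset\mathbb R^n$ by the unit ball $\mathcal B$. They turn optimization over $\mathcal K$ into optimization over $\mathcal B$, at a cost governed by the Lipschitz constants of the parameterization. For convex sets, the gauge map rescales each ray (Tabas & Zhang, 2022; Liu et al., 2025). For general ball-homeomorphic (BH) sets, Hom-PGD$^+$ [HP] trains an invertible network, following Liang et al. (2024). Its loss combines a volume term with a Lipschitz term.

The volume term is a Jensen lower bound on the log-volume of the image, and it distinguishes between homeomorphisms onto the same set. It is maximized by those with constant Jacobian determinant, which we call *uniform*. The gauge map is usually far from uniform. If $\mathcal K$ lies between concentric balls whose radii have ratio $\kappa$, its determinant can vary by a factor $\kappa^n$.

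Uniform bi-Lipschitz parameterizations of regular star-shaped sets exist (Fonseca & Parry, 1992), but we know of no bound for general convex bodies that is subexponential in $n$. Dimension-free bounds are available when the source is Gaussian (Caffarelli, 2000; Mikulincer & Shenfeld, 2023; Gwóźdź, 2026). They do not transfer to the ball by composition, because no Lipschitz map sends a bounded set onto a Gaussian measure. Table 1 summarizes these results, and Appendix A discusses them further. This leaves a question: *How large must the Lipschitz constant be when the volume term is exactly maximal?*

**Table 1:** Parameterizations of a set with $r\mathcal B\subseteq\mathcal K\subseteq R\mathcal B$ and $\kappa=R/r$.

| Reference | Source | Target | Measure preserving | Lipschitz constant |
|---|---|---|---|---|
| Gauge map | Ball | Convex | No | $\mathcal O(\kappa R)$ |
| Fonseca & Parry (1992) | Ball | Regular star-shaped | Yes | Finite |
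| Mikulincer & Shenfeld (2023); Gwóźdź (2026) | Gaussian | Convex | Yes | $\mathcal O(R)$ |
| **Theorem 2** | Ball | Convex | Yes | $\mathcal O(\sqrt n\min(\kappa,n)^2R)$ |
| **Theorem 3(i)** | Ball | Convex, $\kappa=\sqrt2$ | Yes | $\Omega(\sqrt n R)$ needed |
| **Theorem 3(ii)** | Ball | Star-shaped, $\kappa$ near 1 | Yes | $e^{\Omega(n)}R$ needed |

Our contributions are as follows.

▷ In Sec. 3, we introduce the *ray-averaged heat flow* and state the inequality that controls it.

▷ In Sec. 4.1, we obtain a contraction theorem on the sphere whose constant is optimal in every dimension $n\ge4$.

▷ In Secs. 4.2 and 4.3, we give polynomial bounds for all convex bodies, show that $\sqrt n$ is the correct order at bounded aspect ratio, and show that convexity cannot be weakened to star-shapedness.

## 2 Problem Statement

Throughout, $n\ge4$ and $C$ denotes absolute constants. We write $m_{\mathcal K}$ for the uniform probability measure on a BH set $\mathcal K$, and $\hat x=x/|x|$. The unit sphere $\mathbb S$ carries its geodesic distance and uniform probability measure $\sigma$.

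We consider the loss of [HP, Eqs. (1) and (8)] with exact feasibility and the exact Lipschitz constant. For a bi-Lipschitz embedding $\Phi:\mathcal B\to\mathcal K$, it is

$$\mathcal L_\lambda(\Phi)=\widehat V(\Phi)-\lambda\log\operatorname{Lip}\Phi,\qquad \widehat V(\Phi)=\int\log|\det \mathrm J_\Phi|\,dm_{\mathcal B}+\log\operatorname{vol}\mathcal B .$$

**Definition 2.1** (Uniform homeomorphism). A bi-Lipschitz homeomorphism $\psi:\mathcal B\to\mathcal K$ is *uniform* if $\psi_\#m_{\mathcal B}=m_{\mathcal K}$. Equivalently, $|\det\mathrm J_\psi|$ is constant almost everywhere. Set

$$\Lambda(\mathcal K)=\inf\{\operatorname{Lip}\psi:\ \psi\text{ is uniform}\}.$$

**Proposition 2.2.** *(i) We have $\widehat V(\Phi)\le\log\operatorname{vol}\mathcal K$, with equality exactly for uniform homeomorphisms.*

*(ii) Suppose $\Lambda(\mathcal K)<\infty$. For $0<\lambda\le1$, let $\Phi_\lambda$ be within $\lambda$ of maximizing $\mathcal L_\lambda$. Then $\operatorname{Lip}\Phi_\lambda\le e\Lambda(\mathcal K)$. Moreover, some map pushing $m_{\mathcal B}$ to $m_{\mathcal K}$ has Lipschitz constant at most $\liminf_{\lambda\to0}\operatorname{Lip}\Phi_\lambda$.*

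The proof is in Appendix B. An upper bound on $\Lambda$ therefore controls the near-maximizers for all these weights $\lambda$ at once. A lower bound for measure-preserving maps shows how large their Lipschitz constants become as $\lambda\to0$.

**Assumption 1.** $\mathcal K$ is compact and convex, with $r\mathcal B\subseteq\mathcal K\subseteq R\mathcal B$. We put $\kappa=R/r$.

## 3 Ray-Averaged Heat Flow Approach

### 3.1 Reduction to the sphere

Let $\gamma(x)=\inf\{c>0:x\in c\mathcal K\}$ be the gauge, and let $p(\theta)=\theta/\gamma(\theta)\in\partial\mathcal K$. Let $\nu_{\mathcal K}$ be the law of $\hat X$ for $X\sim m_{\mathcal K}$. To make the gauge map uniform, it suffices to redistribute directions first.

**Lemma 3.1.** *Under Assumption 1, let $S$ be a bi-Lipschitz homeomorphism of $\mathbb S$ with $S_\#\sigma=\nu_{\mathcal K}$. Then $\psi(z)=|z|\,p(S(\hat z))$ is uniform, and*

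$$\operatorname{Lip}\psi\le R+\operatorname{Lip}(p\circ S),\qquad \operatorname{Lip}\psi^{-1}\le(1+\operatorname{Lip}S^{-1})/r .$$

*Also, $|dp_\theta(\zeta)|\le\kappa|p(\theta)||\zeta|$ for almost every $\theta$ and every tangent vector $\zeta$.*

The proof is in Appendix B.

### 3.2 The flow

Let $X$ have a log-concave density $f$ with Gaussian decay, which includes compact support. Let $G$ be an independent standard Gaussian. Write $f_t=e^{-U_t}$ for the density of $X+\sqrt tG$, and $\nu_t$ for the law of its direction.

The field $\frac12\nabla U_t$ transports $f_t$, but its flow does not send rays to rays. We therefore average it over dilations.

**Definition 3.2** (Ray average). For $x\ne0$ and $t>0$, let $\mathbb E$ denote expectation over $s>0$ with density proportional to $s^{n-1}f_t(sx)$. Define

$$w_t(x)=\tfrac12\,\mathbb E\big[\nabla U_t(sx)/s\big].$$

For orthonormal vectors $\theta,e$, put

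$$a=2\langle w_t(\theta),\theta\rangle,\qquad b=2\langle Dw_t(\theta)e,e\rangle .$$

The field $w_t$ is positively homogeneous of degree one, so the equation $\dot x_t=w_t(x_t)$ induces a flow $\theta_t=\hat x_t$ on $\mathbb S$.

**Lemma 3.3.** *For $0<\varepsilon<T$, the induced flow from time $\varepsilon$ to time $T$ pushes $\nu_\varepsilon$ to $\nu_T$. If $\zeta_t\neq0$ is a tangent vector carried by it, then*

$$\frac d{dt}\log|x_t|=\frac a2,\qquad \frac d{dt}\log|\zeta_t|=\frac{b-a}2, \tag{1}$$

*where $a,b$ are evaluated at $\theta=\theta_t$ and $e=\hat\zeta_t$.*

We obtain $S$ by running this flow backwards and letting $\varepsilon\to0$ and $T\to\infty$.

### 3.3 The ray inequality

Each field $x\mapsto\nabla U_t(sx)/s$ is monotone. The averaging weights depend on $x$, however, so differentiating $w_t$ produces an additional covariance. The next result shows that this covariance never outweighs the convexity of $U_t$.

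**Proposition 3.4** (Ray inequality). *If $\nabla^2U_t\succeq\alpha I$ with $\alpha\ge0$, then*

$$\alpha\ \le\ b\ \le\ \mathbb E\,\partial_{ee}U_t(s\theta)+\frac{\big(\mathbb E\,\partial_eU_t(s\theta)\big)^2}{n-3}.$$

Lemma 3.3 and Proposition 3.4 are proved in Appendix C.

## 4 Performance Analysis

The upper bounds below are proved in Appendix D, and the lower bounds in Appendix E.

### 4.1 Contraction on the sphere

**Theorem 1** (Transport of directions). *Let $X$ have density proportional to $e^{-U}$, where $U$ is even and $C^{1,1}$, with $\alpha I\preceq\nabla^2U\preceq\beta I$ almost everywhere and $\alpha>0$. Some homeomorphism $S$ of $\mathbb S$ pushes $\sigma$ to the law of $\hat X$ and satisfies*

$$\operatorname{Lip}S\le(\beta/\alpha)^{1/2},\qquad \operatorname{Lip}S^{-1}\le(\beta/\alpha)^{5/2}.$$

*The first constant is optimal for all $n,\alpha,\beta$, even among non-injective maps.*

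Restricting Caffarelli's Euclidean map to concentric spheres expresses the law of $\hat X$ as a *mixture* of Lipschitz images of $\sigma$. Theorem 1 gives a single map.

For example, suppose $U=\gamma^2/2$ satisfies these hypotheses. Then $\hat X\sim\nu_{\mathcal K}$, and we can take $R=\alpha^{-1/2}$ and $r=\beta^{-1/2}$. Lemma 3.1 gives the dimension-free bound $\Lambda(\mathcal K)\le(1+\beta/\alpha)R$.

### 4.2 General convex bodies

Our main result needs neither smoothness nor strict convexity.

**Theorem 2** (Uniform gauge map). *Under Assumption 1, put $k=\min(\kappa,n)$. There is a uniform homeomorphism $\psi:\mathcal B\to\mathcal K$ with*

$$\operatorname{Lip}\psi\le C\sqrt n\,k^2R,\qquad \operatorname{Lip}\psi^{-1}\le C\sqrt n\,k^3/r .$$

*If $\mathcal K=-\mathcal K$, then with $k=\min(\kappa,\sqrt n)$ there is one with*

$$\operatorname{Lip}\psi\le C\sqrt n\,k\log(2k)\,R,\qquad \operatorname{Lip}\psi^{-1}\le C\sqrt n\,k^2/r .$$

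Placing the origin at any interior point gives $\Lambda(\mathcal K)\le Cn^{5/2}\operatorname{diam}\mathcal K$ for every convex body. For symmetric bodies, $\Lambda(\mathcal K)\le Cn\log n\,\operatorname{diam}\mathcal K$.

### 4.3 Lower bounds and non-convex constraints

**Theorem 3.** *Let $\psi$ be any $L$-Lipschitz map with $\psi_\#m_{\mathcal B}=m_{\mathcal K}$.*

*(i) For the cylinder $\mathcal K=[-1,1]\times\mathcal B^{n-1}$, we have $L\ge\sqrt{2n/\pi}$.*

*(ii) For the star-shaped set $\mathcal K=(\mathcal B+\delta e_1)\cup(\mathcal B-\delta e_1)$, with $0<\delta\le\frac12$, we have $L\ge(1-\delta^2)^{-(n-1)/2}$.*

Consequently, for each fixed $\kappa\ge\sqrt2$, the worst value of $\Lambda(\mathcal K)/R$ under Assumption 1 is $\Theta(\sqrt n)$.

Both sets in Theorem 3 have gauge maps with bounded Lipschitz constant. The minimum-Lipschitz problem that motivates the loss [HP, Eq. (6)] thus has value $\mathcal O(1)$ on both. By Proposition 2.2, as $\lambda\to0$ the loss instead selects constants of order $\sqrt n$ on the first set and exponential constants on the second.

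## 5 Conclusion and Limitations

For convex constraints, the volume term can be maximized exactly with polynomial Lipschitz constants. For star-shaped constraints it cannot, in general. Several limitations remain.

(i) Without a bound on the aspect ratio, there is a gap between the lower bound $\sqrt n$ and the upper bounds $n\log n$ and $n^{5/2}$. We do not know whether the inverse bounds are sharp.

(ii) The maps are bi-Lipschitz. We do not bound the Lipschitz constant of their Jacobians, which also enters the convergence rate in [HP], or the size of a network approximating them.

(iii) Our proof of the ray inequality requires $n\ge4$.

## References

- [HP] *Hom-PGD+: Fast reparameterized optimization over non-convex ball-homeomorphic set.* Manuscript.
- [IS] *Geometric properties of images of a ball under incompressible Sobolev mappings.* arXiv:2612.28066.
- K. Ball. Logarithmically concave functions and sections of convex sets in $\mathbb R^n$. *Studia Math.*, 1988.
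- H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
- L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 2000.
- D. Cordero-Erausquin. On Berndtsson's generalization of Prékopa's theorem. *Math. Z.*, 2005.
- B. Dacorogna, J. Moser. On a partial differential equation involving the Jacobian determinant. *Ann. IHP C*, 1990.
- M. Fathi, D. Mikulincer, Y. Shenfeld. Transportation onto log-Lipschitz perturbations. *Calc. Var. PDE*, 2024.
- I. Fonseca, G. Parry. Equilibrium configurations of defective crystals. *Arch. Ration. Mech. Anal.*, 1992.
- J. Griepentrog, W. Höppner, H.-C. Kaiser, J. Rehberg. A bi-Lipschitz continuous, volume preserving map from the unit ball onto a cube. *Note Mat.*, 2008.
- M. Gwóźdź. Dimension-free Lipschitz bounds for Brenier maps to compact log-concave targets. arXiv:2608.15906, 2026.
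- Y.-H. Kim, E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.*, 2012.
- E. Liang, M. Chen, S. Low. Homeomorphic projection to ensure neural-network solution feasibility for constrained optimization. *JMLR*, 2024.
- C. Liu, E. Liang, M. Chen. Fast projection-free approach (without optimization oracle) for optimization over compact convex set. 2025.
- D. Mikulincer, Y. Shenfeld. On the Lipschitz properties of transportation along heat flows. *GAFA Seminar Notes*, 2023.
- D. Tabas, B. Zhang. Computationally efficient safe reinforcement learning for power systems. *ACC*, 2022.

## A Related Work

**Prescribed Jacobians.** Dacorogna & Moser (1990) construct diffeomorphisms with a prescribed determinant. Fonseca & Parry (1992) obtain constant-Jacobian bi-Lipschitz parameterizations of a class of star-shaped domains, and Griepentrog et al. (2008) give an explicit one for the cube. A version for every positive Lipschitz radial function appears in [IS, Lemma 2.1]. In particular, $\Lambda$ is finite for both sets in Theorem 3. The radial reduction in Lemma 3.1 is standard.

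**Lipschitz transport.** Reversing the heat flow to obtain a contraction is due to Kim & Milman (2012). Our large-time use of bounded support follows Mikulincer & Shenfeld (2023). Gwóźdź (2026) proves sharp diameter bounds for Brenier maps from Gaussian-type sources. On the sphere, Fathi et al. (2024) treat log-Lipschitz densities, which include $\nu_{\mathcal K}$. That hypothesis also covers the set in Theorem 3(ii), so it cannot by itself yield a subexponential bound on $\Lambda$.

**Integrals along rays.** Ball (1988) showed that radial moments of a log-concave function define convex bodies. Proposition 3.4 compares derivatives of two different radial moments. Its proof begins with the standard $L^2$ argument for the Brascamp–Lieb and Prékopa inequalities; see Cordero-Erausquin (2005). We keep the remainder in that argument and use it to absorb the terms introduced by averaging.

## B Preliminaries for Technical Proof

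### B.1 Basic facts

We use the following classical results.

**(F1) Brascamp–Lieb and Cramér–Rao.** For a probability density $e^{-W}$ on an interval with $W''>0$, we have $\operatorname{Var}\phi\le\mathbb E[\phi'^2/W'']$. In $\mathbb R^n$, a $c$-strongly convex potential, possibly taking the value $+\infty$, gives covariance at most $I/c$. A convex $C^{1,1}$ potential with Hessian at most $c'I$ gives covariance at least $I/c'$.

**(F2) John.** Every convex body satisfies $z+\mathcal E\subseteq\mathcal K\subseteq z+N\mathcal E$ for some point $z$ and centered ellipsoid $\mathcal E$, with $N=n$. If $\mathcal K=-\mathcal K$, one can take $z=0$ and $N=\sqrt n$.

**(F3) Lévy.** Among subsets of a sphere with measure $1/2$, hemispheres minimize the measure of every metric neighborhood.

For $z\in\mathbb R^n$, let $Y_z$ have density proportional to $f(y)e^{-|z-y|^2/2t}$. Differentiating the convolution gives

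$$\nabla U_t(z)=\frac{z-\mathrm E Y_z}{t},\qquad \nabla^2U_t(z)=\frac It-\frac{\operatorname{Cov}Y_z}{t^2}. \tag{2}$$

By (F1), $0\preceq\nabla^2U_t\preceq I/t$. The function $f_t$ and its derivatives have Gaussian decay, locally uniformly in $t>0$. This justifies differentiation under the ray integrals.

For $u(s)=U_t(sx)$, integration by parts gives

$$\mathbb E[su']=n,\qquad \mathbb E u'=(n-1)\mathbb Es^{-1},\qquad 2\langle w_t(x),x\rangle=\mathbb E[u'/s]=(n-2)\mathbb Es^{-2}. \tag{3}$$

In particular, $a>0$.

### B.2 Proof of Proposition 2.2

The density of $\Phi_\#m_{\mathcal B}$ at $\Phi(z)$ is $1/(\operatorname{vol}\mathcal B\,|\det\mathrm J_\Phi(z)|)$. This gives the usual identity for normalizing flows,

$$D(\Phi):=\log\operatorname{vol}\mathcal K-\widehat V(\Phi)=\mathrm{KL}(\Phi_\#m_{\mathcal B}\,\|\,m_{\mathcal K})\ge0.$$

If equality holds, the compact set $\Phi(\mathcal B)$ has full measure in $\mathcal K$. A BH set is the closure of its interior, so $\Phi$ is onto. This proves (i).

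For (ii), put $L=\operatorname{Lip}\Phi_\lambda$ and $D=D(\Phi_\lambda)$. Comparison with uniform maps gives

$$D+\lambda\log L\le\lambda\log(e\Lambda),$$

so $L\le e\Lambda$. Let $\varrho=(\operatorname{vol}\mathcal K/\operatorname{vol}\mathcal B)^{1/n}$. Since $|\det\mathrm J_{\Phi_\lambda}|\le L^n$, we have $\log L\ge\log\varrho-D/n$. Hence $D\le2\lambda\log(e\Lambda/\varrho)\to0$. By Pinsker's inequality, the image measures converge to $m_{\mathcal K}$. Apply Arzelà–Ascoli along a sequence attaining the lower limit. ∎

### B.3 Proof of Lemma 3.1

For $X\sim m_{\mathcal K}$, the variables $\gamma(X)$ and $\hat X$ are independent, and $\Pr(\gamma(X)\le c)=c^n$ for $c\in[0,1]$. The same holds for the ball. Thus $\psi$ pushes $m_{\mathcal B}$ to $m_{\mathcal K}$.

The gauge is $1/r$-Lipschitz and satisfies $\gamma(x)\le|x|/r$. Differentiating $\psi$ and $\psi^{-1}(x)=\gamma(x)S^{-1}(\hat x)$ gives the two Lipschitz bounds.

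Finally, $dp_\theta(\zeta)=\zeta/\gamma-\theta\,\partial_\zeta\gamma/\gamma^2$ and $\gamma(\theta)=\langle\nabla\gamma(\theta),\theta\rangle$. Since $\zeta\perp\theta$,

$$|dp_\theta(\zeta)|\le\gamma^{-2}|\nabla\gamma||\zeta|\le|p|^2|\zeta|/r\le\kappa|p||\zeta|.\qquad∎$$

## C Flow Analysis

### C.1 Proof of Lemma 3.3

Put $F_t(x)=\int_0^\infty s^{n-1}f_t(sx)\,ds$. Its restriction to $\mathbb S$ is the surface density of $\nu_t$. By definition,

$$F_tw_t=-\tfrac12\int_0^\infty s^{n-2}(\nabla f_t)(sx)\,ds .$$

Since $\partial_tf_t=\frac12\Delta f_t$, we get $\partial_tF_t+\operatorname{div}(F_tw_t)=0$.

The field $F_tw_t$ is homogeneous of degree $1-n$, so its radial part is divergence-free. The continuity equation therefore holds on $\mathbb S$, with the smooth velocity $v_t=w_t-\langle w_t,\theta\rangle\theta$. This proves the transport statement. Equations (1) follow from homogeneity and from $\langle\nabla_ev_t,e\rangle=(b-a)/2$. ∎

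### C.2 Proof of Proposition 3.4

Put $u(s)=U_t(s\theta)$, $g(s)=\partial_eU_t(s\theta)$ and $h(s)=\partial_{ee}U_t(s\theta)$. Moving $\theta$ in direction $e$ changes $g$ at rate $sh$, and changes the logarithm of the unnormalized ray density at rate $-sg$. Hence

$$b=\mathbb Eh-\mathbb Eg^2+\mathbb E[g/s]\,\mathbb E[sg]. \tag{4}$$

The ray density is proportional to $e^{-W}$, where $W=u-(n-1)\log s$. Thus $W''=u''+(n-1)/s^2\ge(n-1)/s^2$.

**Step 1: two test functions.** Choose $\ell>0$ with $\mathbb E[s/\ell]=\mathbb E[\ell/s]$, and set

$$P=\tfrac12(s/\ell+\ell/s),\qquad Q=\tfrac12(s/\ell-\ell/s).$$

Then $\mathbb EQ=0$, $P^2-Q^2=1$, $sP'=Q$ and $sQ'=P$. Also,

$$\mathbb E[g/s]\,\mathbb E[sg]=(\mathbb E[gP])^2-(\mathbb E[gQ])^2. \tag{5}$$

Write $\bar P=\mathbb EP$, $q=\mathbb EQ^2$ and $\tau=\operatorname{Var}P$. Applying (F1) to $Q$ and $P$ gives $q\le(1+q)/(n-1)$ and $\tau\le q/(n-1)$. Therefore

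$$\tau\le q\le\frac1{n-2},\qquad \bar P^2-1=q-\tau\ge\frac{n-2}{n-1}\,q>0. \tag{6}$$

**Step 2: the remainder.** Let $c=\mathbb Eg$, and define

$$\xi(s)=-e^{W(s)}\int_0^s(g-c)e^{-W},\qquad\text{so that}\qquad W'\xi-\xi'=g-c.$$

Near zero, $\xi=O(s)$ and $\xi'=O(1)$. At infinity, $g$ and $W'$ grow at most linearly, and $W'$ is bounded below by a positive constant. Writing $\xi=e^W\int_s^\infty(g-c)e^{-W}$ shows that $\xi$ and $\xi'$ grow at most polynomially. All boundary terms below therefore vanish.

Integration by parts gives

$$\operatorname{Var}g=\mathbb E[g'\xi],\qquad \operatorname{Var}g=\mathbb E(W'\xi-\xi')^2=\mathbb E[\xi'^2+W''\xi^2].$$

Evaluating $\nabla^2U_t(s\theta)$ on the vector $e-\xi(s)\theta$ gives $h-2\xi g'+\xi^2u''\ge\alpha$. Take expectations and put $\eta=\xi/s$. We obtain

$$\mathbb Eh-\alpha\ \ge\ 2\operatorname{Var}g-\mathbb E[u''\xi^2]\ \ge\ \operatorname{Var}g+(n-1)\mathbb E\eta^2. \tag{7}$$

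**Step 3: the lower bound.** Integrating by parts again,

$$\mathbb E[gP]=c\bar P+\mathbb E[\eta Q],\qquad \mathbb E[gQ]=\mathbb E[\eta P].$$

Combining these with (4), (5) and (7) gives

$$b-\alpha\ge(n-1)\mathbb E\eta^2+\big(c\bar P+\mathbb E[\eta Q]\big)^2-c^2-(\mathbb E[\eta P])^2 .$$

The minimum over $c$ of the sum of the two middle terms is $-(\mathbb E[\eta Q])^2/(\bar P^2-1)$. By Cauchy–Schwarz and (6),

$$\frac{(\mathbb E[\eta Q])^2}{\bar P^2-1}\le\frac{n-1}{n-2}\mathbb E\eta^2,\qquad (\mathbb E[\eta P])^2\le(1+q)\mathbb E\eta^2\le\frac{n-1}{n-2}\mathbb E\eta^2 .$$

Thus

$$b-\alpha\ge(n-1)\Big(1-\frac2{n-2}\Big)\mathbb E\eta^2\ge0 .$$

**Step 4: the upper bound.** Two applications of Cauchy–Schwarz give

$$(\mathbb E[gP])^2\le\big(\bar P|c|+\sqrt{\tau\operatorname{Var}g}\big)^2\le\frac{\bar P^2c^2}{1-\tau}+\operatorname{Var}g .$$

By (4)–(6), we conclude that $b\le\mathbb Eh+c^2q/(1-\tau)\le\mathbb Eh+c^2/(n-3)$. ∎

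### C.3 Passing to the limit

Let $S_{\varepsilon,T}$ be the inverse of the spherical flow from time $\varepsilon$ to time $T$.

**Lemma C.1.** *If the maps $S_{\varepsilon,T}$ are uniformly bi-Lipschitz as $\varepsilon\to0$ and $T\to\infty$, a subsequence converges uniformly to a homeomorphism $S$ with the same bounds and with $S_\#\sigma=\nu_0$.*

*Proof.* Apply Arzelà–Ascoli to the maps and their inverses. We have $(S_{\varepsilon,T})_\#\nu_T=\nu_\varepsilon$. Since $\nu_T$ is the law of the direction of $G+X/\sqrt T$, it converges weakly to $\sigma$. Likewise, $\nu_\varepsilon\to\nu_0$. Uniform convergence lets us pass to the limit. ∎

## D Lipschitz Analysis

### D.1 Upper bounds in Theorem 1

By (2) and (F1),

$$\alpha_tI\preceq\nabla^2U_t\preceq\beta_tI,\qquad \alpha_t=\frac\alpha{1+\alpha t},\quad \beta_t=\frac\beta{1+\beta t}.$$

As $U_t$ is even, $\nabla U_t(s\theta)=sH\theta$, where $H=\int_0^1\nabla^2U_t(\lambda s\theta)\,d\lambda$ obeys the same bounds. Hence $\alpha_t\le a\le\beta_t$.

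For $e\perp\theta$, Cauchy–Schwarz for the positive semidefinite form $H-\alpha_tI$ gives

$$(\partial_eU_t(s\theta))^2\le(\beta_t-\alpha_t)s^2\langle H\theta,\theta\rangle=(\beta_t-\alpha_t)su'(s).$$

By (3), the right side has mean $n(\beta_t-\alpha_t)$. Proposition 3.4 and $n/(n-3)\le4$ now give

$$-(\beta_t-\alpha_t)\le b-a\le5(\beta_t-\alpha_t).$$

Finally, $\int_0^\infty(\beta_t-\alpha_t)\,dt=\log(\beta/\alpha)$. Integrate (1) and apply Lemma C.1. ∎

### D.2 Estimates for a convex body

Assume now that $X\sim m_{\mathcal K}$ and that Assumption 1 holds. Put $j=1$ if $\mathcal K=-\mathcal K$, and $j=2$ otherwise. Define

$$A_t=\min\big(\sqrt{jn/t},\ 2n/r\big),\qquad M=(\mathbb Es^{-2})^{1/2}.$$

**Lemma D.1** (Speed). *For $x\ne0$ and $y_0\in\mathcal K$,*

$$\mathbb E|\nabla U_t(sx)|\le A_t,\qquad 2|w_t(x)|\le A_tM,\qquad |w_t(x)|\le2A_t+\frac{A_t^2|x-y_0|}{2(n-3)}.$$

*Proof.* The field $y\mapsto(y-y_0)e^{-|z-y|^2/2t}$ has non-negative outward flux through $\partial\mathcal K$. The divergence theorem gives $\mathrm E\langle y_0-Y_z,z-Y_z\rangle\le nt$.

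Write $y_0-Y_z=(y_0-z)+(z-Y_z)$, apply Jensen's inequality and (2), and maximize over $y_0$. With $h_{\mathcal K}$ denoting the support function, we obtain

$$h_{\mathcal K}(\nabla U_t(z))+t|\nabla U_t(z)|^2\le n+\langle z,\nabla U_t(z)\rangle. \tag{8}$$

At $z=sx$, the right side has mean $2n$. Since $h_{\mathcal K}\ge r|\cdot|$, this gives $\mathbb E|\nabla U_t|\le2n/r$ and $\mathbb E|\nabla U_t|^2\le2n/t$.

In the symmetric case, $\nabla U_t(z)=Hz$ with $0\preceq H\preceq I/t$. Then $t|\nabla U_t|^2\le\langle z,\nabla U_t\rangle$, so $\mathbb E|\nabla U_t|^2\le n/t$. This proves the first claim. In both cases, Cauchy–Schwarz also gives $2|w_t|\le M\sqrt{jn/t}$.

Divide (8) by $s$, average, and use (3) and the convexity of $h_{\mathcal K}$:

$$2r|w_t|\le2h_{\mathcal K}(w_t)\le(2n-1)\mathbb Es^{-1}\le2nM .$$

This proves the second claim. Finally,

$$(n-2)M^2=2\langle w_t,x\rangle\le2nM+A_tM|x-y_0|.$$

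Substituting the resulting bound on $M$ into $2|w_t|\le A_tM$ proves the third. ∎

**Lemma D.2** (Truncated Gaussian). *Let $Z$ be a standard Gaussian conditioned on a bounded interval. Let $p_0$ be the probability that $Z$ is at distance less than $1$ from an endpoint. Then $1-\operatorname{Var}Z\le5p_0$.*

*Proof.* Write the interval as $[-c_-,c_+]$. For a standard Gaussian $G_1$, the probability $\Pr(G_1>c-1\mid G_1\le c)$ decreases in $c$, by log-concavity of the distribution function. At $c=1$ it exceeds $2/5$. Thus $p_0>1/5$ if either $c_-<1$ or $c_+<1$, and the claim follows.

Otherwise, let $d_\pm$ be the density of $Z$ at the two endpoints. Integration by parts gives

$$1-\operatorname{Var}Z=c_+d_++c_-d_-+(d_+-d_-)^2 .$$

At distance $y\le1$ from an endpoint, the density is $d_\pm e^{c_\pm y-y^2/2}\ge d_\pm(1+c_\pm y/2)$. Hence $p_0\ge\sum_\pm d_\pm(1+c_\pm/4)$, and $1-\operatorname{Var}Z\le4p_0+p_0^2\le5p_0$. ∎

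**Lemma D.3** (Averaged curvature). *For unit vectors $\theta,e$,*

$$\mathbb E\,\partial_{ee}U_t(s\theta)\le\min\Big(\frac1t,\ \frac{10n}{r\sqrt t}\Big).$$

*Proof.* The first bound is (2), and it implies the second when $\sqrt t\ge r$. Suppose $\sqrt t<r$.

Sample $s$ from the ray density, and then sample $Y=Y_{s\theta}$. The joint density is proportional to $s^{n-1}\mathbf 1_{\mathcal K}(y)e^{-|s\theta-y|^2/2t}$. Scaling $(s,y)$ by $c\in(0,1)$ shows that $\Pr(Y\in c\mathcal K)\ge c^{2n}$.

Take $c=1-\sqrt t/r$. With probability at least $1-2n\sqrt t/r$, we have $Y\in c\mathcal K$, and hence $Y+\sqrt t\,\mathcal B\subseteq\mathcal K$.

Condition on $s$ and on the projection of $Y$ to $e^\perp$. Then $\langle Y-s\theta,e\rangle/\sqrt t$ is a standard Gaussian conditioned on an interval. Conditioning cannot increase the mean variance, so (2) and Lemma D.2 give

$$t\,\mathbb E\,\partial_{ee}U_t(s\theta)\le5\cdot 2n\sqrt t/r.\qquad∎$$

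### D.3 Proof of Theorem 2

In Steps 1–3, assume $\kappa\le6n$. Put $t_0=r^2/n$ and $t_1=R^2/n$, and fix $\varepsilon<t_0$ and $T>t_1$. Lift each spherical trajectory by setting $x_\varepsilon=p(\theta_\varepsilon)\in\partial\mathcal K$.

**Step 1: late times.** Let $t\ge t_1$, and evaluate ray averages at the unit vector $\theta$. By (3) and Lemma D.1, $(n-2)M^2\le A_tM$, so $M\le3/\sqrt{nt}$.

Since $|Y_z|\le R$, formula (2) gives

$$\Big|a-\frac1t\Big|\le\frac{RM}{t}\le\frac{3R}{\sqrt n\,t^{3/2}},\qquad |\partial_eU_t(s\theta)|\le \frac Rt\quad(e\perp\theta).$$

Also, $\operatorname{Cov}Y_z\preceq\min(t,R^2)I$. Proposition 3.4 therefore gives

$$-\min\Big(\frac1t,\frac{R^2}{t^2}\Big)\le b-\frac1t\le\frac{R^2}{(n-3)t^2}.$$

Over $[t_1,\infty)$, the bound on $|a-1/t|$ has integral $6$. The minimum has integral $1+\log n$, and the last expression has integral at most $4$. By (1),

$$e^{-7/2}n^{-1/2}|\zeta_{t_1}|\le|\zeta_T|\le e^5|\zeta_{t_1}|. \tag{9}$$

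**Step 2: the forward bound.** We have $\int_0^{t_0}A_t^2\,dt\le4n$ and $A_t^2\le jn/t$. Moreover, $\log(t_1/t_0)/(n-3)\le C$ because $\kappa\le6n$. Hence, for $0\le t\le t_1$,

$$\frac1{n-3}\int_t^{t_1}A_{t'}^2\,dt'\le C+j\log\frac{t_1}{\max(t,t_0)}. \tag{10}$$

Apply Lemma D.1 with $y_0=x_\varepsilon$. Grönwall's inequality and (10) give

$$|x_{t_1}-x_\varepsilon|\le C\int_0^{t_1}A_t\Big(\frac{t_1}{\max(t,t_0)}\Big)^{j/2}dt\le Cr\kappa^j+C\int_{t_0}^{t_1}\sqrt{\frac nt}\Big(\frac{t_1}t\Big)^{j/2}dt .$$

The last integral equals $2R\log\kappa$ if $j=1$, and is at most $2R\kappa$ if $j=2$. Thus $|x_{t_1}|\le C\omega R$, where $\omega=\log(2\kappa)$ for $j=1$ and $\omega=\kappa$ for $j=2$.

Proposition 3.4 gives $b\ge0$. By (1), the product $|x_t||\zeta_t|$ is therefore non-decreasing. Lemma 3.1 and (9) yield, almost everywhere,

$$|dp(\zeta_\varepsilon)|\le\kappa|x_\varepsilon||\zeta_\varepsilon|\le\kappa|x_{t_1}||\zeta_{t_1}|\le C\sqrt n\,\kappa\omega R\,|\zeta_T| .$$

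So $\operatorname{Lip}(p\circ S_{\varepsilon,T})\le C\sqrt n\,\kappa\omega R$. Since $|x_\varepsilon|\ge r$, the same chain bounds $\operatorname{Lip}S_{\varepsilon,T}$ uniformly in $\varepsilon$ and $T$.

**Step 3: the inverse bound.** By Proposition 3.4 and Lemmas D.1 and D.3,

$$b\le\min\Big(\frac1t,\frac{10n}{r\sqrt t}\Big)+\frac{A_t^2}{n-3}.$$

The minimum has integral $2+\log(100n\kappa^2)$ over $[0,t_1]$. By (10), the other term has integral at most $C+2j\log\kappa$. Since $a>0$, equations (1) and (9) give

$$|\zeta_T|\le C\sqrt n\,\kappa^{1+j}|\zeta_\varepsilon| .$$

Lipschitz bounds survive uniform limits. Lemmas C.1 and 3.1 thus produce a uniform homeomorphism with

$$\operatorname{Lip}\psi\le C\sqrt n\,\kappa\omega R,\qquad \operatorname{Lip}\psi^{-1}\le C\sqrt n\,\kappa^{1+j}/r. \tag{11}$$

**Step 4: large aspect ratio.** Take $N,z,\mathcal E$ from (F2). If $\kappa\le N$, then (11) proves the theorem. Suppose $\kappa>N$.

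Since $0\in\mathcal K$, we have $z\in N\mathcal E$. Together with convexity and $|z|\le R$, this gives

$$\tfrac12(\mathcal E+r\mathcal B)\subseteq\mathcal K-\tfrac z2\subseteq\tfrac32(N\mathcal E\cap R\mathcal B).$$

Let $\ell_i$ be the semi-axes of $\mathcal E$, and let $d_i$ be the point of $[r,R/N]$ nearest to $\ell_i$. Put $\mathsf D=\operatorname{diag}(d_i)$ in the principal axes of $\mathcal E$.

The inequality $d_i^2\le\ell_i^2+r^2$ gives $\mathsf D\mathcal B\subseteq\mathcal E+r\mathcal B$, by comparison of support functions. The inequality $d_i^{-2}\le\ell_i^{-2}+N^2/R^2$ gives $N\mathcal E\cap R\mathcal B\subseteq\sqrt2N\mathsf D\mathcal B$. Hence

$$\tfrac12\mathcal B\subseteq\mathcal K':=\mathsf D^{-1}(\mathcal K-z/2)\subseteq3N\mathcal B .$$

The body $\mathcal K'$ is symmetric whenever $\mathcal K$ is. Apply (11) to $\mathcal K'$, with aspect ratio $6N\le6n$, to obtain $\psi'$. Then $\psi=z/2+\mathsf D\psi'$ is uniform onto $\mathcal K$. The estimates $\|\mathsf D\|\le R/N$ and $\|\mathsf D^{-1}\|\le1/r$ give the stated bounds with $k=N$. ∎

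## E Lower Bounds

**Lemma E.1.** *Let $F$ be an $L$-Lipschitz function on a unit sphere with its uniform measure. Suppose the law of $F$ is symmetric and has a density $d_F$ continuous at zero. Then $L\ge d_1(0)/d_F(0)$, where $d_1$ is the density of the first coordinate.*

*Proof.* The set $\{F\le y\}$ contains the $y/L$-neighborhood of $\{F\le0\}$. By (F3), for small $y>0$,

$$\Pr(0<F\le y)\ge\Pr\big(0<\theta_1\le\sin(y/L)\big).$$

Divide by $y$ and let $y\to0$. ∎

**Optimality in Theorem 1.** Take $U(x)=\frac12\big(\alpha x_1^2+\beta\sum_{i>1}x_i^2\big)$. The law of $\hat X$ has density

$$\sqrt{\alpha\beta^{n-1}}\,\big(\alpha\theta_1^2+\beta(1-\theta_1^2)\big)^{-n/2}$$

with respect to $\sigma$. On the equator $\theta_1=0$, this equals $\sqrt{\alpha/\beta}$. Applying Lemma E.1 to the first coordinate of any transport map $S$ gives $\operatorname{Lip}S\ge\sqrt{\beta/\alpha}$. ∎

**Proof of Theorem 3.** The coordinate projection from the unit sphere in $\mathbb R^{n+2}$ onto $\mathcal B$ is 1-Lipschitz and sends uniform measure to $m_{\mathcal B}$. Compose it with the first coordinate of $\psi$. Both sets are symmetric about $\{x_1=0\}$, so Lemma E.1 gives

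$$L\ge\frac{\operatorname{vol}_{n-1}\mathcal B^{n-1}}{\operatorname{vol}\mathcal B}\cdot\frac{\operatorname{vol}\mathcal K}{\operatorname{vol}_{n-1}(\mathcal K\cap\{x_1=0\})}.$$

For the cylinder, the second factor is $2$, and the first is at least $\sqrt{n/(2\pi)}$. This proves (i).

For the union of two balls, the central section is a ball of radius $\sqrt{1-\delta^2}$, while $\operatorname{vol}\mathcal K\ge\operatorname{vol}\mathcal B$. This proves (ii). ∎
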